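# Infinitely Many Shapley Polygons for Fictitious Play and the Replicator Equation

Claude

*Autonomous unpublished manuscript*

We construct a nonempty open set of $13\times33$ bimatrix games in which the generic game, in the sense of Baire category, has infinitely many attracting Shapley polygons. Each polygon is the limit of fictitious play, and of the time-averaged replicator equation, for an open set of initial states. A symmetric $n\times n$ game with independent uniform payoffs, played within one population, lies in an open set of this kind with probability tending to 1. The construction also gives quasiperiodic attractors in particular games, and suspensions of arbitrary hyperbolic attractors in open sets of games. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. INTRODUCTION

When learning does not settle on a Nash equilibrium, the attractors of the learning process are the natural candidates for solutions of the game. In this paper we ask how many of them a game can have.

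By a *game* we mean either a bimatrix game $(A,B)$, played between two populations, or a symmetric game $A$, played within one. The state space $S$ is accordingly a product of two simplices or a single simplex. We identify pure profiles $p$ with the vertices of $S$ and write $E$ for the linear span of $S$. Each profile has a linear *score* on $E$, namely

$$\pi_{ij}(X,Y)=(AY)_i+(B^tX)_j\qquad\text{or}\qquad \pi_i(X)=(AX)_i .$$

The best replies to $Z\in E$ are the profiles of highest score, and $BR(Z)$ is their convex hull. In terms of the accumulated play $Z$, *continuous fictitious play* is

$$\dot Z\in BR(Z).\tag{CFP}$$

This makes sense on all of $E$ and is invariant under the scaling $Z(t)\mapsto\kappa Z(t/\kappa)$. If $Z(t)\in tS$, the frequencies $z=Z/t$ follow, in the time $\log t$, the *best response dynamics*

$$\dot z\in BR(z)-z.\tag{BR}$$

Our second process is the *replicator equation* (RE), $\dot x_i=x_i[(Ax)_i-x\cdot Ax]$, or its two-population version, observed through the averages

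$$\frac1T\int_0^Tx(t)\,dt.\tag{AR}$$

Gaunersdorfer and Hofbauer (1995) showed in three examples that BR and AR approach the same closed polygon, which they named after Shapley (1964). We show that infinitely many such polygons can coexist, and that genericity assumptions on the payoffs do not rule this out. The main results are stated in Section 2 and proved in Sections 3 and 4. Section 5 treats attractors that are not polygons.

## 2. WILD GAMES

We call a compact set $\Gamma\subset S$ a *common attractor* if

(i) it is invariant and asymptotically stable for BR, and

(ii) for a nonempty open set of interior initial states of RE, the limit set of AR is a closed BR-invariant subset of $\Gamma$.

A *stable Shapley polygon* is a closed polygonal BR path that is a common attractor. For a polygon, the limit set in (ii) is all of $\Gamma$.

Recall that a subset of an open set is *residual* if it contains a countable intersection of open dense subsets. We call a game *wild* if it has a neighborhood, among games of the same type and size, in which the games with infinitely many stable Shapley polygons are residual. The wild games form an open set.

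**THEOREM 1.** *There are wild $m\times n$ bimatrix games for all $m\ge13$, $n\ge33$, and wild symmetric $n\times n$ games for all $n\ge429$.*

In particular, no function of the size of a game bounds its number of stable polygons, even after a null set of games is discarded. For large symmetric games, wildness is the rule.

**THEOREM 2.** *Let the entries of an $n\times n$ matrix $A$ be independent and uniform on an interval. More generally, let their common law be bounded above and have a density bounded away from $0$ and $\infty$ near the top of its support. Then the one-population game $A$ is wild with probability $1-O(1/\log n)$.*

Every stable polygon is a cyclically stable set in the sense of Gilboa and Matsui (1991). These authors, Gaunersdorfer and Hofbauer (1995), and Benaïm, Hofbauer and Hopkins (2009) proposed such polygons, or their averages, as replacements for unstable equilibria. In the rock–scissors–paper game there is at most one polygon. In general, equilibria are generically finite in number (Wilson, 1971), and Theorem 1 shows that their proposed replacement does not share this property.

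The link between the two dynamics is by now well established. Hofbauer, Sorin and Viossat (2009) proved that limit sets of AR are invariant and chain transitive for BR. Biggar and Papadimitriou (2026), building on Krishna and Sjöström (1998), gave a spectral test for the stability of a given cycle of play that applies to both dynamics. These results do not address the number of stable cycles. The closest result on that question is due to van Strien and Sparrow (2011). They found infinitely many periodic orbits in an open set of $3\times3$ games, but did not show them to attract. We know of no earlier game with infinitely many attracting polygons.

For diffeomorphisms, the locally generic coexistence of infinitely many sinks is the phenomenon of Newhouse (1974). His theory does not apply here. The return maps of CFP send segments to broken lines, so there are no quadratic tangencies, and only the finitely many payoffs can be perturbed. From Bonatti and Díaz (1996, 1999) we borrow the idea of a *blender* and its combination with complex eigenvalues. We use it to place a whole segment of an unstable manifold inside a stable manifold. For piecewise linear maps, Simpson and Tuffley (2017) linked such "subsumed" connections to infinitely many attractors in codimension three.

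*Remark.* A residual set can have measure zero, so Theorem 2 does not say that the random game itself has infinitely many polygons. It says that arbitrarily small perturbations of it do. Also, all our attractors are local, and we make no claim about the size of their basins.

## 3. PROOF OF THEOREM 1

Subsections 3.1 and 3.2 reduce both dynamics to a return map. In 3.3 and 3.4 we build games with a prescribed return map. In 3.5 and 3.6 we choose this map and perturb it.

**3.1 (CFP).** Call $Z\in E$ *regular* if its best replies can be listed as $p_1,\dots,p_k$ so that

$$\pi_{p_1}(q)<\dots<\pi_{p_k}(q)\qquad\text{for every best reply }q.$$

This condition is open in $Z$ and in the payoffs. In a bimatrix game it holds if one player has a unique best reply and the best replies of the other earn distinct payoffs against it.

A path has *defect* at most $\delta$ if $\dot Z=\sum_p\mu_p\,p$, where the probability weights $\mu_p(t)$ satisfy

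$$\max_p\pi_p(Z)-\sum_p\mu_p\pi_p(Z)\le\delta .$$

**LEMMA 1.** *Consider a* CFP *path that is regular throughout a compact time interval. For nearby initial points and nearby games, the following hold on this interval.*

(a) *The* CFP *path is unique and regular, and can be traced back uniquely from its endpoint. It is continuous in the initial point and the game, and Lipschitz in the initial point.*

(b) *A path of small defect $\delta$ stays within $O(\sqrt\delta)$ of the* CFP *path with the same initial point.*

*Proof.* By compactness it suffices to treat a short interval near one regular point. There only $p_1,\dots,p_k$ can be best replies, and a path of defect $\delta$ gives weight $O(\delta)$ to all other profiles. So each difference $\pi_{p_j}-\pi_{p_i}$ with $i<j$ increases at a rate bounded below.

A CFP path must therefore leave each point along its highest best reply and arrive along its lowest. This gives uniqueness in both directions. Continuity follows from uniqueness and the closed graph of $BR$. The *itinerary*, that is, the sequence of profiles played, is increasing, so only finitely many itineraries occur. For each of them the state is a linear function of time and the initial point. A continuous selection from finitely many linear maps is Lipschitz on convex sets, and (a) follows.

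For (b), the times at which two of the scores $\pi_{p_i}$ are within $\sqrt\delta$ of each other form at most $k^2$ intervals of length $O(\sqrt\delta)$. On each remaining interval one profile $p$ leads by $\sqrt\delta$ and so has weight at least $1-\sqrt\delta$. The path is then within $O(\sqrt\delta)$ of a straight path with velocity $p$.

The CFP path started at the beginning of such an interval follows the straight path until a higher profile catches up. By the lower bound on the rates, this can happen only in the last $O(\sqrt\delta)$ units of time. So each of the boundedly many intervals contributes an error $O(\sqrt\delta)$, and by (a) so does their union. ∎

**3.2 (BR, AR).** Let $\Sigma$ be an open half of a hyperplane through $0$ in $E$, let $\kappa$ be a linear function (the *scale*), and let $V\subset\Sigma\cap\{\kappa=1\}$ be compact. Suppose that the CFP path from each $\xi\in V$ is regular up to its next visit to $\overline\Sigma$, and that the best reply at both ends is unique and transverse to $\Sigma$. Suppose also that the path ends at

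$$r(\xi)F(\xi)\in\Sigma,\qquad \kappa(F(\xi))=1,\qquad r(\xi)\ge2 .$$

We then call $F$ a *return map*. By Lemma 1 it is continuous and injective. For a fixed itinerary each switching time solves a linear equation. Hence $rF$ is linear, with coefficients rational in the payoffs, and $F$ is fractional linear.

**LEMMA 2.** *Let $Q\subset V$ be compact with $F(Q)\subset\operatorname{int}Q$, and put $\Lambda=\bigcap_mF^m(Q)$. Then the game has a common attractor on which* BR *is topologically equivalent to the suspension of $F|_\Lambda$. In particular, distinct attracting periodic orbits of $F$ give distinct stable Shapley polygons.*

*Proof.* A CFP path through $\Lambda$ extends backward through infinitely many returns, with geometrically decreasing scales. It thus emerges from $0$ and is the integral of its velocities, so it lies in the cone over $S$. Let $\Gamma$ be the radial projection of all these paths to $S$. Uniqueness in both directions identifies $\Gamma$ with the suspension. Since $Q$ is a trapping neighborhood of $\Lambda$, Lemma 1(a) gives (i).

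For a solution of RE put $\mu_i=x_i$. For two populations, let $\mu_{ij}$ be the product of the two frequencies. Then $x=\sum\mu_p\,p$ and

$$\mu_p(t)\ \propto\ \mu_p(0)\exp\pi_p\Big(\int_0^tx\Big).$$

Take $Z_0=\kappa_0\xi_0$ with $\xi_0\in\Lambda$ and $\kappa_0$ large. The interior states with $\mu_p(0)\propto\exp(\pi_p(Z_0)+o_p)$ for some $|o_p|<1$ form a nonempty open set. For each of them, the path $Z=Z_0+\int_0^tx$ satisfies $\mu_p\propto\exp(\pi_p(Z)+o_p)$. Hence

$$\sum_p\mu_p(\pi_p+o_p)-\sum_p\mu_p\log\mu_p=\log\sum_pe^{\pi_p+o_p}\ge\max_p\pi_p-1 .$$

The entropy is bounded, so the defect is bounded independently of $\kappa_0$.

Rescale each round by its scale and apply Lemma 1(b). The path returns to $\Sigma$ at points $\kappa_m\xi_m$ with

$$\xi_{m+1}=F(\xi_m)+O(\kappa_m^{-1/2}),\qquad\kappa_{m+1}\ge\tfrac32\kappa_m .$$

For large $\kappa_0$, all $\xi_m$ stay in $Q$ by induction. Their limit set is mapped onto itself by $F$, so it lies in $\Lambda$. By Lemma 1(b), the limit set of $Z(t)/t$ is the corresponding invariant subset of $\Gamma$. This is also the limit set of AR, which proves (ii). ∎

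Only the bounded defect was used in the last step. The same argument therefore applies to discrete fictitious play started at $Z_0$.

**3.3 (CFP).** As a clock we use the variant of Shapley's game in Section 6 of Gaunersdorfer and Hofbauer (1995), with a large parameter $\gamma\ge6$. Number its six strategies by $k\in\mathbb Z_6$, even for one player and odd for the other. Against $k$, the strategies $k-1,k+1,k+3$ earn $0,1,-\gamma$. The state of the clock is the pair of accumulated payoff vectors modulo constants. Each player's *clock vector* lies in a plane, which is divided into three best reply sectors.

In *phase* $k$ the strategies $k-1$ and $k$ are played, for a time $\tau_k$. Strategy $k+1$ falls behind at rates $1,\gamma,1+\gamma$ in the three preceding phases, and it catches up at rate 1 in phase $k$. So

$$\tau_k=(1+\gamma)\tau_{k-1}+\gamma\tau_{k-2}+\tau_{k-3}.$$

At the start of phase $k$, the three nonzero payoff gaps are $\tau_{k-1}$, $\gamma\tau_{k-1}+\tau_{k-2}$ and $\tau_k$. The last three durations are therefore linear coordinates for the state.

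The polynomial $\nu^3-(1+\gamma)\nu^2-\gamma\nu-1$ is negative at $-1$, $0$ and $1+\gamma$, and positive at $-\frac12$. It has one root $\nu>1+\gamma$ and two distinct roots in $(-1,0)$. The return map of the clock over six phases is thus diagonalizable, with one eigenvalue $\rho=\nu^6$ and two in $(0,1)$. We can make $\rho$ as large as we like. The leading eigenvector gives the *reference path*.

While a player keeps one strategy, its leads over the previous and the next strategy start from $0$ and a positive number. They change first at rates $(1,1+\gamma)$ and then at rates $(\gamma,-1)$. So each clock vector moves along lines that miss the origin, and it crosses every ray exactly once per round.

Scale the reference path and shift time so that one phase contains the interval $[-1,R+1]$, where $R$ is a given integer. On each player's plane, let $\theta$ and $\chi$ be the linear functions such that, in this phase of the reference path, $\theta$ is the time and $\chi=1$.

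**3.4 (CFP).** A map is *piecewise linear* (PL) if it is continuous and has finitely many affine pieces. Given PL maps $\psi_1,\dots,\psi_R$ of $\mathbb R^d$, let $\Psi(a,b)$ be the result of the successive steps

$$b\leftarrow b+\psi_1(a),\qquad a\leftarrow a+\psi_2(b),\qquad b\leftarrow b+\psi_3(a),\quad\dots$$

**LEMMA 3.** *Let $U\subset\mathbb R^{2d}$ be a closed ball and let $\eta>0$. There is a game, of either type, with a return map on $V=U\times\{|e|\le1\}\times\{|h|\le1\}$ such that $r=\rho$ and*

$$F(a,b,e,h)=\big(\rho^{-1}\Psi(a,b)+\epsilon_1,\ Ce,\ \rho^{-1}h+\epsilon_2\big).\tag{3.1}$$

*Here $\|C\|<1/\rho$. The remainders $\epsilon_1,\epsilon_2$ are functions of $(a,b,e)$ whose sizes and Lipschitz constants are below $\eta$, and $\epsilon_1=0$ when $e=0$.*

*Proof.* Write each coordinate of each $\psi_j$ as $2\phi_2-\phi_1$, where $\phi_1,\phi_2$ are maxima of finitely many affine functions. This is possible because a PL function becomes convex on adding a large multiple of $\sum|\ell|$, summed over the hyperplanes $\ell=0$ that bound its pieces. Add constants and choose $K$ so that $1<\phi<K/3$ for each of these functions, at all arguments that occur when $\Psi$ is evaluated on $U$.

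Step $j$ will be carried out near time $j$, by player II for odd $j$ and by player I for even $j$. Fix a small $\delta>0$. Give step $j$ the *marks* $\vartheta=j+lK\delta$, $0\le l<3d$, three consecutive ones for each coordinate. Attach $\phi_1$ and $\phi_2$ to the first two marks of the triple.

*Main strategies.* Cut each player's plane along the rays $\theta=\vartheta\chi$, $\chi>0$, belonging to that player's marks. Together with the three original rays, they divide the plane into sectors of angle less than $\pi$. Each sector becomes a strategy.

Take a convex polygon whose outer normals are these rays. Its vertices, viewed as linear functions of the clock vector, are the payoffs of the main strategies. Thus each main strategy is best among them exactly on its own sector. It moves the opponent's clock vector in the same way as the original strategy whose sector contains it.

Player I also has a register $a$, and player II a register $b$. The strategy between the first two marks of a triple raises the corresponding coordinate of the player's register at rate $1/\delta$. The strategy between the last two lowers it at the same rate. The other main strategies leave the register unchanged.

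*Optional strategies.* Let $q^-,q^+$ be the main strategies before and after a mark $\vartheta$ with attached function $\phi$. The payoff of $q^+$ minus that of $q^-$ is $\beta D$, where $\beta>0$ and $D=\theta-\vartheta\chi$. For each affine function $\ell$ in the maximum defining $\phi$, add a strategy that moves the clock and the register exactly as $q^-$ does. Its payoff is that of $q^+$ plus

$$\sigma\beta(\delta\ell-D).\tag{3.2}$$

Here $\ell$ is evaluated at the opponent's register, and its constant term is multiplied by $\chi$. The numbers $\sigma\in(0,\frac12)$ are small and distinct for distinct $\ell$.

A player's clock vector and the opponent's register are both linear functions of the opponent's accumulated play. So we have defined a bimatrix game.

*The paths.* Start at $\theta=0$, with the clock on its reference path and $(a,b)\in U$. We claim that each player uses the main strategy of the current sector, with one exception. At a mark with attached function $\phi$, the strategy $q^+$ takes over only at time $\vartheta+\delta\phi$, and optional strategies replace $q^-$ shortly before that.

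Along such a path the clock runs as before, and each triple changes its coordinate by

$$(K+\phi_2-\phi_1)-(K-\phi_2)=2\phi_2-\phi_1 .$$

So the registers undergo $\Psi$, and they stay bounded independently of $\delta$.

It remains to check the best replies. By (3.2), an optional strategy earns at least as much as both $q^-$ and $q^+$ only if

$$|D|\le\delta\ell.\tag{3.3}$$

For small $\delta$, this forces the time to be near $j$, or the clock vector to be near the opposite ray. Near the opposite ray $q^+$ is inferior by a positive margin, so we exclude that case by taking the $\sigma$'s small. Near time $j$ the opponent's register is at rest, and so $\ell\le\phi<K/3$.

The *windows* $|D|\le K\delta/3$ of different marks are disjoint. Within a window, only $q^-$, $q^+$ and the optional strategies of that mark compete. Their payoffs are affine in time with distinct slopes, and by (3.2) $q^+$ becomes best exactly at $D=\delta\phi$. The opponent is not indifferent at these times. Hence the path is a regular CFP path, and by Lemma 1 it is the only one.

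If the clock starts near the reference path, the same argument applies with $\psi_j(\cdot)$ replaced by $\chi\psi_j(\cdot/\chi)$.

*Coordinates.* Let $\Sigma$ be the set where player I's clock vector has $\theta=0$ and $\chi>0$. Let $\kappa$ and $e\in\mathbb R^2$ be eigencoordinates of the clock's return map, with $(\kappa,e)=(1,0)$ on the reference path. The two clock vectors are independent linear functions on $E$. The registers can be varied independently of them, by moving weight between strategies within one original sector. So we can complete $\kappa,e,a,b$ to a system of linear coordinates by adding a vector $h$.

Play does not depend on $h$, which gives the form (3.1). Multiplying $e$ by a large constant and $h$ by a small one makes the remainders as small as required.

Finally, consider the symmetric game whose strategies are the pairs $(i,j)$, with payoff $A_{ij'}+B_{i'j}$ against $(i',j')$. Its scores are those of the bimatrix game, evaluated at the marginals. The whole argument applies to it with a longer vector $h$. ∎

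We shall mainly use the two steps $\psi_1=g$ and $\psi_2(b)=\rho b$. They give

$$\rho^{-1}\Psi(a,b)=\big(g(a)+b+a/\rho,\ (b+g(a))/\rho\big).$$

Put $\zeta=(\sqrt\rho\,b,e,h)$. Then on $|\zeta|\le1$,

$$F(a,\zeta)=(g(a),0)+O(\rho^{-1/2})+O(\eta\sqrt\rho),\tag{3.4}$$

both uniformly and in Lipschitz constant. We always choose $\rho$ first and $\eta$ afterwards.

**3.5 (CFP).** Let $d=2$ and $a=(u,v)$. For $j\in\{-2,0,1,2,4,5\}$ consider the boxes

$$V_j=\{|u-j|\le\tfrac14,\ |v|\le2,\ |\zeta|\le1\}.$$

On them we prescribe affine maps, which depend on a small parameter $s=(s_0,s_1,s_2,s_3)$:

$$\begin{aligned}
g_4(u,v)&=(4+8(u-4),\,0),\\
g_5(u,v)&=(20(u-5),\,s_3),\\
g_{\pm2}(u,v)&=(20(u\mp2),\,\tfrac32v\mp\tfrac58),\\
g_0(u+iv)&=(8i+s_0)(u+iv),\\
g_1(u,v)&=(4+v+s_1+s_2(u-1),\,0).
\end{aligned}$$

Box 4 contains a saddle, whose unstable line leaves through box 5. Boxes $\pm2$ form the blender, which amplifies displacements of this line. Box 0 turns the line, and box 1 leads back to the saddle.

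Put $\ell_j=K_0(2ju-j^2+1)$ with $K_0$ large. For each coordinate $g_j^i$ use

$$\phi_1=\max_j2\ell_j,\qquad\phi_2=\max_j(\ell_j+g_j^i/2).$$

On $V_j$ we have $\ell_j-\ell_{j'}\ge K_0/2$ for $j'\ne j$. So the $j$th piece is the largest by a margin greater than 1, and $2\phi_2-\phi_1=g^i_j$. For the second step use $\phi_1=2K_1$ and $\phi_2=K_1+\rho b_i/2$, with $K_1$ large.

Each player then has 9 main strategies. Player I has 4 optional ones and player II has 24. The game has size $13\times33$, and its symmetric version has 429 strategies. For larger sizes, add strategies that move neither clock nor registers and earn the mean of the main payoffs. They are never best replies along our paths, and they only lengthen $h$.

Choose the $\sigma$'s at each mark with ratios close to 1. By (3.2), (3.3) and the margin just noted, only the optional strategy of the largest piece is ever a best reply. So the itinerary is constant on each box, and each switch is a tie between exactly two profiles. Both facts persist in nearby games.

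The game has the form $G_0+G(s)$, where $G(s)$ is linear in $s$ and changes only the payoffs of optional strategies belonging to boxes 0, 1 and 5. Keep $\Sigma$ and the coordinates fixed. For a game $G$ near $G_0$, let $F_j$ be the return map of $G+G(s)$ on $V_j$. Given $\varepsilon>0$, we can choose $\rho$, $\eta$ and an open neighborhood $\mathcal U$ of $G_0$ with the following properties.

(P1) Throughout $\mathcal U$, each $F_j$ is fractional linear. The coefficients of its numerator and denominator, and their first derivatives in $s$, are within $\varepsilon$ of those of $(g_j,0)$ and $1$ at $s=0$.

(P2) The parameter $s_0$ affects only $F_0$, the pair $(s_1,s_2)$ affects only $F_1$, and $s_3$ affects only $F_5$.

Indeed, (P1) holds at $G_0$ by (3.4), since the rescaling of $e$ and $h$ also makes the $s$-derivatives of the remainders small. It extends to a neighborhood because the coefficients are rational in the payoffs. Property (P2) holds because $F_j$ involves only the scores of profiles in its own itinerary.

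The dimension of $\zeta$ does not depend on $\varepsilon$. Below, constants in $O(\varepsilon)$ depend only on this dimension.

**3.6 (BR).** A *sink* is a periodic orbit in the interior of the boxes with all multipliers inside the unit circle.

**LEMMA 4.** *Let $\varepsilon$ be small enough. For every $G\in\mathcal U$ and every $N$, there are arbitrarily small $s$ such that the return map of $G+G(s)$ has a sink of least period at least $N$.*

*Proof. Step 1: normal forms.* In homogeneous coordinates, $F_0$ is a matrix within $O(\varepsilon)$ of a diagonalizable one with simple eigenvalues $1,\pm8i$ and all other eigenvalues $0$. Splitting along invariant subspaces gives projective coordinates $(w,\zeta_0)$, $O(\varepsilon)$-close to $(u+iv,\zeta)$, in which $F_0$ is linear. In the same way we obtain coordinates $(y,\zeta_4)$ for $F_4$, $O(\varepsilon)$-close to $(u-4,(v,\zeta))$. Thus

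$$F_0(w,\zeta_0)=(\omega w,C_0\zeta_0),\qquad F_4(y,\zeta_4)=(\lambda y,C_4\zeta_4),$$

where $\omega=8i+O(\varepsilon)$, $\lambda=8+O(\varepsilon)$ and $\|C_0\|,\|C_4\|\le\frac1{32}$. Straight lines remain straight in these coordinates.

Since $\partial\omega/\partial s_0=1+O(\varepsilon)$, an arbitrarily small $s_0$ makes $\arg\omega$ an irrational multiple of $\pi$. Fix this $s_0$. By (P2), the maps $F_0,F_4,F_{\pm2}$ and both coordinate systems are now fixed. Let $W$ be the unstable line $\zeta_4=0$.

*Step 2: spreading the line.* Call a straight segment *flat* if it is a graph over $|u|\le3$ with

$$|v|\le1,\qquad|\zeta|\le\tfrac12,\qquad|dv/du|+|d\zeta/du|\le\tfrac1{200}.$$

Let $s_3$ range over an arbitrarily small compact interval $J$ around $0$. The image $F_5(W\cap V_5)$ contains a flat segment, which depends analytically on $s_3$. Write $\partial$ for the derivative in $s_3$ at fixed $u$. By (P1) this family of segments satisfies, with $c=\frac12$,

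$$\partial v\ge c,\qquad|\partial\zeta|\le\partial v.\tag{3.5}$$

Suppose a family with (3.5) lies in $v\ge-\frac18$ for all $s_3\in J$. Apply $F_2$ to the parts of the segments in $V_2$. The images cover $|u|\le3$ and have $v\in[-\frac{13}{16},\frac78]+O(\varepsilon)$. They also have $\zeta=O(\varepsilon)$ and slope at most $\frac3{40}\cdot\frac1{200}+O(\varepsilon)$. So they contain a new family of flat segments.

The vector $(0,\partial v,\partial\zeta)$ is mapped to $(0,\frac32\partial v,0)+O(\varepsilon\,\partial v)$. Returning to fixed $u$ along the new segment changes it by $O(\varepsilon\,\partial v)$. Hence the new family satisfies (3.5) with $1.4c$ in place of $c$. If instead the family lies in $v\le\frac18$, we use $F_{-2}$ in the same way.

Since $c|J|\le2$, this procedure must stop. The final family contains a point with $v<-\frac18$ and a point with $v>\frac18$. Along a flat segment $v$ varies by at most $0.03$. So one member lies entirely in $v<-0.09$, and another lies entirely in $v>0.09$.

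*Step 3: turning the line.* Project the segments of the final family to the $w$-plane. Let $\alpha(s_3)$ be the angle of the resulting oriented line, and let $\Delta(s_3)$ be its signed distance from $0$. The function $\Delta$ is analytic and takes both signs. So it changes sign at some zero $\bar s$ in the interior of $J$.

For $s_1=s_2=0$, the equation $y\circ F_1=0$ defines a line $L_*$ in the plane $\zeta_0=0$. This line is $O(\varepsilon)$-close to the real axis. Let $\alpha_*$ and $\Delta_*$ be its angle and signed distance. By the choice of $s_0$, there is a sequence $m\to\infty$ with

$$\alpha(\bar s)+m\arg\omega\to\alpha_*\pmod{2\pi}.$$

Along this sequence choose $s_3^{(m)}\to\bar s$ with $|\omega|^m\Delta(s_3^{(m)})=\Delta_*$.

Let $L_m$ be the image, under the $m$th power of the linear map $F_0$, of the line carrying the segment for $s_3^{(m)}$. Since $\zeta_0$ is contracted, $L_m\to L_*$. For large $m$, the point of $L_m$ with $\operatorname{Re}w=1$ is interior to $V_1$. Its $m$ preimages on the successive lines have $|w|<\frac17$ and $|\zeta_0|<\frac23$. They are therefore interior to $V_0$, and the earliest of them lies on the flat segment.

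*Step 4: closing the orbit.* Parametrize lines $L$ near $L_*$ by $\operatorname{Re}w$. Consider the value and the derivative of $y\circ F_1|_L$ at $\operatorname{Re}w=1$. Both vanish for $L=L_*$ and $s_1=s_2=0$. By (P1), their Jacobian with respect to $(s_1,s_2)$ is $I+O(\varepsilon)$.

By the implicit function theorem, for $L$ near $L_*$ and $y_1$ near $0$ there are small $(s_1,s_2)$ for which the value is $y_1$ and the derivative is $0$. A fractional linear function of one variable with a critical point is constant. Hence

$$y\circ F_1\equiv y_1\quad\text{on }L.\tag{3.6}$$

Fix a large $m$, and put $s_3=s_3^{(m)}$ and $L=L_m$. The composition

$$T=F_1\,F_0^m\,F_{\pm2}\cdots F_{\pm2}\,F_5$$

is an iterate of the return map near a point $(y_0,0)$ of $W$, with $0.7<y_0<1.3$. Its domain does not depend on $(s_1,s_2)$, because $F_1$ comes last.

For large $k$, choose $(s_1,s_2)$ so that (3.6) holds with $y_1=\lambda^{-k}y_0$. Write $T=(T^y,T^\zeta)$ in the coordinates $(y,\zeta_4)$. Then $T^y(y,0)\equiv\lambda^{-k}y_0$, and the derivatives of $T$ up to second order are bounded uniformly in $k$. Therefore

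$$T^y=\lambda^{-k}y_0+O(|\zeta_4|),\qquad\partial_yT^y=O(|\zeta_4|).$$

Now consider

$$F_4^kT=(\lambda^kT^y,\ C_4^kT^\zeta)$$

in the rescaled coordinates $(y,16^k\zeta_4)$. On a fixed small ball around $(y_0,0)$, it differs in the $C^1$ norm from the constant map $(y_0,0)$ by $O((\lambda/16)^k+2^{-k})$. For large $k$ it is thus a contraction of the ball into its interior.

The $k$ points to which $F_4$ is applied have $|y|<\frac15$ and $\zeta_4=O(\varepsilon)$, so they are interior to $V_4$. The fixed point of the contraction therefore lies on a sink. This orbit spends $k$ consecutive steps in $V_4$ and also visits $V_5$, so its least period exceeds $k$. ∎

Sinks persist under small changes of the payoffs. By Lemma 4, the games in $\mathcal U$ with a sink of least period at least $N$ form an open dense subset. Every game in the intersection of these subsets has infinitely many sinks. By Lemma 2 it has infinitely many stable Shapley polygons. This proves Theorem 1. ∎

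## 4. LARGE RANDOM GAMES

We now prove Theorem 2. In a single population, multiplying the columns of $A$ by positive numbers changes CFP only by a change of coordinates and of time. Zeeman (1980) used the corresponding fact for RE. It allows us to look for a given subgame on about $\log n$ different scales. The count resembles the one used by Hart, Rinott and Weiss (2008) for evolutionarily stable strategies with two-point support.

Let $\mathcal U$ be the open set of symmetric $k\times k$ games from Section 3, shrunk if necessary. Number as 1 and 2 the profiles played in two clock phases without marks. In every round both are played for a time comparable to the scale. Consider a path through a two-sided orbit of $F$. Its accumulated play $X$ is nonnegative, and its total mass $|X|$ is also comparable to the scale. So there is a $c\in(0,1)$, uniform over $\mathcal U$, such that on all these paths

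$$X_1,X_2\ge c|X|.\tag{4.1}$$

Positive affine changes of the payoffs do not affect the attractors. We may therefore assume that the entries $-A_{ij}$ are positive, with a density between two positive constants on $(0,2)$. We may also assume that $\mathcal U$ contains all matrices $-M$ with $M_{\alpha\beta}\in J_{\alpha\beta}$, for certain open intervals $J_{\alpha\beta}\subset(1,2)$, and that these matrices are invertible.

Let $l$ run through the integers with $n^{-1/3}\le2^{-l}\le n^{-1/4}$. Their number $L$ is of order $\log n$. Put

$$\delta_1=2^{-l},\qquad\delta_2=2^l/n,\qquad\delta_3=\dots=\delta_k=1 .$$

For a tuple $I=(i_1,\dots,i_k)$ of distinct strategies, call $i_1$ and $i_2$ its *keys*. Let $\mathcal E(I,l)$ be the event that

(a) $M_{\alpha\beta}:=-A_{i_\alpha i_\beta}/\delta_\beta$ lies in $J_{\alpha\beta}$ for all $\alpha,\beta$, and

(b) every $i\notin I$ has $-A_{ii_1}>2\delta_1/c$ or $-A_{ii_2}>2\delta_2/c$.

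*Each event implies wildness.* In the variables $\tilde X_\beta=\delta_\beta X_{i_\beta}$, CFP for the subgame on $I$ is a time change of CFP for $-M$. On the attractors given by Lemma 2, the strategies in $I$ earn more than $-2|\tilde X|$. By (b) and (4.1), all other strategies earn less than $-2|\tilde X|$. So near these attractors the outsiders are never best replies.

Let $z$ be the accumulated play of the outsiders. Since $M$ is invertible, the payoffs of the strategies in $I$ are $-M(\tilde X+Pz)$ for some matrix $P$. In the coordinates $(\tilde X+Pz,z)$, the full game therefore has the return map

$$(\xi,z)\mapsto(F(\xi),\,z/r(\xi))$$

near each attractor. By Lemma 2, each of these attractors of $-M$ gives a topologically equivalent common attractor of $A$.

Conditions (a) and (b), together with the negativity of all entries, define an open set of matrices. On it $A\mapsto M$ is the restriction of a linear surjection, so preimages of residual sets are residual. Hence every game in this set is wild.

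*Many events occur.* Since $\delta_1\delta_2=1/n$, condition (a) has probability of order $n^{-k}$. Each outsider violates (b) independently with probability $O(1/n)$, so the probability of (b) is bounded below. The number $N$ of events that occur thus has mean of order $L$.

Events with disjoint tuples depend on different columns and are independent. Suppose now that $\mathcal E(I,l)$ and $\mathcal E(I',l')$ both occur and that the tuples share $j\ge1$ strategies. For large $n$, the diagonal entry of a strategy in $I$ reveals whether it is the first key, the second key or neither. For a key it also reveals $l$. This leaves three cases.

1. *No key is shared.* The joint probability is $O(n^{-2k})$, and there are $O(L^2n^{2k-1})$ such pairs. They contribute $O(L^2/n)$ to $\mathbb EN^2$.

2. *Exactly one key is shared.* Then $l=l'$. If it is the first key, the joint probability is $O(\delta_1^{2k-j}\delta_2^{2k})=O(n^{j-2k}\delta_2^j)$, and symmetrically for the second key. There are $O(Ln^{2k-j})$ such pairs. They contribute $O(Ln^{-1/4})$.

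3. *Both keys are shared.* By (a) and (b), the tuples then consist of the same strategies. These pairs contribute at most $k!\,\mathbb EN$.

So $\operatorname{Var}N=O(L)$. Chebyshev's inequality gives $N\ge\frac12\mathbb EN$ with probability $1-O(1/\log n)$, which proves Theorem 2. ∎

With the same probability, cases 1 and 2 do not occur at all. The events then occur on at least $c'\log n$ pairwise disjoint sets of strategies, for some $c'>0$.

## 5. OTHER ATTRACTORS

Gaunersdorfer and Hofbauer (1995) asked whether BR can have quasiperiodic or chaotic attractors. Chaotic invariant sets were found by Cowan (1992) and by van Strien and Sparrow (2011). Andrade, Frongillo and Piliouras (2021) showed that RE can approximate arbitrary flows. However, the averages of orbits that keep away from the boundary approach the equilibria, so this does not produce complicated behavior of AR.

Lemma 3 answers the question for both processes. By a *hyperbolic attractor* we mean a compact hyperbolic set that is the intersection of the forward images of a trapping neighborhood.

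**THEOREM 3.** *Parts* (a) *and* (b) *hold for bimatrix games and for symmetric games. The size of the game depends on $f$.*

(a) *For every* PL *homeomorphism $f$ of a compact polyhedron, some game has a common attractor on which* BR *is conjugate to the suspension of $f$ with constant return time.*

(b) *Let $\Lambda_0$ be a hyperbolic attractor of a smooth diffeomorphism $f$ of a closed manifold. Every game in some nonempty open set has a common attractor on which* BR *is topologically equivalent to the suspension of $f|_{\Lambda_0}$.*

(c) *For fixed $f$ and $\Lambda_0$ as in* (b), *there is a $c'>0$ such that the random game of Theorem 2 has at least $c'\log n$ disjoint attractors of this kind with probability tending to 1.*

A translation of a torus is PL if the torus is realized as a product of closed polygons. So (a) gives minimal quasiperiodic tori of every dimension greater than 1. By minimality, the whole torus is the limit set of AR for an open set of initial states. Part (b) covers Anosov maps and the Smale–Williams solenoid. Part (c), applied to an attracting fixed point, gives at least $c'\log n$ stable polygons in the random game itself.

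*Proof.* (a) Let $P\subset\mathbb R^d$ be the polyhedron. It is a PL retract of a neighborhood, and PL maps from compact polyhedra to $\mathbb R^d$ extend to the whole space (Rourke and Sanderson, 1972). So we can extend $f$ to a PL map $f^+$ of $\mathbb R^d$ that sends a neighborhood of $P$ into $P$. We also extend $f^{-1}$ to a PL map $f^-$.

Following the device of Bennett (1973), we compute the output and then use the inverse to erase the input. Apply Lemma 3 with

$$\psi_1=f^+,\qquad\psi_2(b)=\rho b-f^-(b),\qquad\psi_3(a)=-a/\rho .$$

With $q=a-f^-(b+f^+(a))$, this gives

$$\rho^{-1}\Psi(a,b)=\big(f^+(a)+b+q/\rho,\ -q/\rho^2\big).$$

The function $q$ is Lipschitz, does not depend on $\rho$, and vanishes on $P\times\{0\}$. For large $\rho$, the map therefore at least halves $\Delta=\operatorname{dist}(a,P)+4|b|$ near $P\times\{0\}$. For small $\Delta_0$ and $\eta$, the set $\{\Delta\le\Delta_0,\ |e|\le1,\ |h|\le1\}$ is trapping for (3.1).

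Along a two-sided orbit in this set we must have $e=0$, and then $\Delta=0$. It follows that

$$h=\sum_{j\ge0}\rho^{-j}\epsilon_2(f^{-j-1}a,0,0).$$

So the attractor of $F$ is a continuous graph over $P$, on which $F$ acts as $f$. On it the clock follows its reference path, and the return time for BR is $\log\rho$. Now apply Lemma 2.

(b) Embed the manifold in $\mathbb R^d$. Let $g$ be a smooth map that, near the manifold, is the nearest point projection followed by $f$. On a large ball, write each coordinate of $g$ as $2\Phi_2-\Phi_1$, with $\Phi_1,\Phi_2$ smooth and uniformly convex. Replace each $\Phi$ by the maximum $\phi$ of its tangent planes at the points of a fine net. Any of these planes that is nearly maximal at $a$ has gradient close to $\nabla\Phi(a)$. Use the resulting PL map in (3.4).

In nearby games $F$ is continuous, and it is fractional linear on each of finitely many itineraries. In the constructed game, the register components of the formula for an itinerary depend only on the strategy that precedes $q^+$ in each window. They are obtained by replacing $\phi$ with that strategy's $\ell$. In a nearby game, this strategy ties with $q^+$ as a best reply, so its $\ell$ is nearly maximal.

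Rescale $e$ and $h$ so that the remainders are small for all of these finitely many formulas. The formulas are continuous in the payoffs. Hence, for any $\varepsilon>0$, we obtain an open set of games in which $F$ differs from $\hat g(a,\zeta)=(g(a),0)$ by a map of size and Lipschitz constant below $\varepsilon$.

The rest is the usual proof of structural stability. We use that $f|_{\Lambda_0}$ is expansive, and that sufficiently accurate pseudo-orbits near $\Lambda_0$ are shadowed by orbits in $\Lambda_0$ (Katok and Hasselblatt, 1995). The derivative $D\hat g$ annihilates the directions normal to the manifold. By hyperbolicity, for $x\in\Lambda_0$ the operator

$$(\xi_m)\mapsto(\xi_{m+1}-D\hat g(f^mx)\xi_m)$$

on bounded two-sided sequences has an inverse that is bounded uniformly in $x$.

The contraction principle then gives an $r_0>0$ with the following property for all small $\varepsilon$. Exactly one two-sided $F$-orbit stays within $r_0$ of the orbit of $x$, and it stays within $O(\varepsilon)$. Let $H(x)$ be its term of index 0. By uniqueness, $H$ is continuous and $FH=Hf$. It is injective, because $F$ is injective and $f$ is expansive.

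A small trapping neighborhood $Q$ of $\Lambda_0$ for $\hat g$ is also trapping for $F$ when $\varepsilon$ is small. By shadowing, each two-sided $F$-orbit in $Q$ stays within $r_0$ of an orbit in $\Lambda_0$. Thus $\bigcap F^m(Q)=H(\Lambda_0)$, and Lemma 2 applies.

(c) The embedding and counting arguments of Section 4 use only (4.1) and the openness of $\mathcal U$. They apply unchanged to the open set from (b). ∎

## 6. CONCLUSION

Fictitious play and the averaged replicator equation share every attractor constructed here. Their agreement, however, need not lead to a finite list of predictions. In a wild game, no measurement of the payoffs with finite precision gives an upper bound on the number of stable outcomes. Among large one-population games with uniform payoffs, wild games have probability close to 1.

Two problems remain open.

(1) Does Lebesgue almost every game of a given size have only finitely many stable Shapley polygons? The polygons of Lemma 4 are obtained in very thin sets of payoffs, and our argument does not decide this.

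(2) Is the conclusion of Theorem 2 true for Gaussian payoffs, or for bimatrix games? Our proof needs both the upper bound on the payoffs and the freedom to rescale columns, which is lost when there are two populations.
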